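# Transformers Get Well-Conditioned: The Critical Depth for Conserving Every Gradient in DeepScaleLM

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepScaleLM (Kedia et al., 2024) is designed to keep gradient variance bounded through a transformer of any depth. Variance describes a typical gradient direction, whereas the gradient of a real loss depends on the network itself. We determine when DeepScaleLM conserves *every* gradient. For width $d$, head dimension $k\gg\log d$ and attention scores of standard deviation $\sigma$, the critical depth is
$$N_*=k\exp\big((\sigma+o(1))\sqrt{8\log d}\,\big).$$
Above it, with high probability at initialization, all singular values of the Jacobian from every layer to the output lie between two constants. Below it, this fails on an input with only two distinct tokens, although gradient variance remains bounded. The result covers Pre-LN and Post-LN, encoders and causal decoders, multi-head softmax attention, dropout, and contexts longer than any power of the width. Dividing the scores by a further $\sqrt k$ reduces the required depth to a constant.

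## 1 Introduction

Exploding and vanishing gradients limit the depth at which transformers can be trained. DeepScaleLM (DSLM) addresses them by rescaling the skip connection and the block, and by choosing the weight variances accordingly. Its main guarantee is that gradient variance changes by an $\mathcal O(1)$ factor across the model (Kedia et al., 2024, Table 3 and Appendices E.3–E.6).

That analysis models the gradient as Gaussian, describes its dependence across tokens by one correlation, and treats it as independent of the weights. It also replaces attention by a uniform average in the backward pass. Even an exact variance formula would only average over directions, and a few very large or very small singular values can escape such an average.

In this work we bound the extreme singular values of the actual Jacobian. The bound applies to all output gradients simultaneously, so it needs no model of the loss. The main difficulty is that the Jacobian acts on $Ld$ coordinates for $L$ tokens, while all tokens share the same weights. A net argument then gives constants that grow with $L$, and general matrix concentration inequalities lose logarithmic factors. We avoid both losses with a dimension-free martingale inequality.

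We use these bounds to locate the depth at which DSLM becomes well-conditioned, including the constant in the exponent. We also show which change of initialization removes this requirement.

**Table 1.** Backward-pass guarantees for DSLM. Precise hypotheses are in the statements below.

| Result | Gradients covered | Depth | Conclusion |
|---|---|---|---|
| Kedia et al. (2024) | independent, Gaussian | any | variance $\mathcal O(1)$, under approximations |
| Theorem 1(a) | all, simultaneously | above $N_*$ | norm conserved up to a constant |
| Theorem 1(b) | all, simultaneously | below $N_*$ | no constant suffices |
| Theorem 3 ($\sigma\le k^{-1/2}$) | all, simultaneously | above a constant | norm conserved up to a constant |

## 2 Jacobians of Transformer Models

### 2.1 Transformer Components

We divide activations by $\sqrt d$, so unit variance corresponds to unit Euclidean norm $|\cdot|$. We write $\|\cdot\|$ for the Euclidean norm of a sequence of tokens and for the operator norm of a linear map. The Frobenius norm is $\|\cdot\|_F$.

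**LayerNorm.** We set $\mathrm{LN}(z)=\Pi z/|\Pi z|$, where $\Pi$ subtracts the coordinate mean. Taking $\Pi=I$ gives RMSNorm, which is also covered.

**Attention.** There are $H=d/k$ heads, each with matrices $Q,K,V\in\mathbb R^{k\times d}$ of standard Gaussian entries. Token $i$ sees tokens $1,\dots,n_i$, where $n_i=L$ in an encoder and $n_i=i$ in a decoder. On normalized tokens $y_1,\dots,y_L$, a head computes
$$s_{ij}=\frac{\sigma}{\sqrt k}\,Qy_i\cdot Ky_j,\qquad A_{ij}=\frac{e^{s_{ij}}\mathbf 1_{j\le n_i}}{\sum_{j'\le n_i}e^{s_{ij'}}},\qquad o_i=\sum_jb_{ij}A_{ij}y_j .$$
The $b_{ij}$ are dropout variables, equal to $0$ with probability $p<1$ and to $1/(1-p)$ otherwise. The feature vector $\phi_i$ is the concatenation of $Vo_i/\sqrt d$ over the heads.

**FFN.** Here $\phi_i=\psi(W_1y_i)/\sqrt{2d}$, with $W_1\in\mathbb R^{4d\times d}$ standard Gaussian. The activation $\psi$ is Lipschitz and piecewise $C^1$ with $\psi(0)=0$. This includes ReLU and GeLU.

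### 2.2 Transformer Blocks

A model with $N\ge4$ layers has blocks $n=0,\dots,2N-1$, alternately attention and FFN. Block $n$ outputs
$$f^n=T_n\phi^n,\qquad (T_nu)_i=a_n\,\xi_i^n\odot W_nu_i .$$
The matrix $W_n$ has $d$ rows and $\mathcal N(0,1/d)$ entries, $\xi_i^n$ is a dropout mask, and $a_n\in[1/a,a]$ is a deterministic gain. All weights and dropout variables are independent. Both the full and the simplified DSLM initializations have this form, with $\sigma=1$.

Constants $c,C>0$ depend only on $\sigma,p,a,\psi$, unless stated otherwise.

### 2.3 Entire Transformer Model

As in DSLM, let $\beta^2=2/N$ and $\lambda^2=1-\beta^2$. An *input* is any deterministic sequence $z^0$ with $\frac12\le|\Pi z_i^0|\le2$. The two architectures are
$$\begin{aligned}
\text{Pre-LN:}\quad&x^0=z^0,&&x^{n+1}=\lambda x^n+\beta f^n(\mathrm{LN}(x^n)),\\
\text{Post-LN:}\quad&x^0=\mathrm{LN}(z^0),&&x^{n+1}=\mathrm{LN}(\lambda x^n+\beta f^n(x^n)).
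\end{aligned}$$

Let $\mathcal T_n$ be the space in which $x^n$ can vary. For Pre-LN it is $\mathbb R^{L\times d}$. For Post-LN it is $\{u:\Pi u_i=u_i,\ u_i\perp x_i^n\}$, and the backward pass of LayerNorm discards all other directions. Let $J_n:\mathcal T_n\to\mathcal T_{2N}$ be the derivative of the output with respect to $x^n$. An output gradient $G\in\mathcal T_{2N}$ backpropagates to $g^n=J_n^\top G$. Define
$$\kappa=\max_n\max\{\|J_n\|,\|J_n^{-1}\|\}\in[1,\infty].$$
Thus $\kappa$ is the least number for which
$$\kappa^{-1}\|G\|\le\|g^n\|\le\kappa\|G\|\qquad\text{for every }G\text{ and every }n. \tag{1}$$

**Theorem 1 (critical depth).** *Fix $0<\eta<\sigma$. Let $d\to\infty$, with $k,L,N$ depending on $d$, and suppose that*
$$k/\log d\to\infty,\qquad \log\log(3L)=o(\sqrt{\log d}).$$
*The following hold for Pre-LN and Post-LN, and for encoders and decoders.*

*(a) If $N\ge k\exp\big((\sigma+\eta)\sqrt{8\log d}\big)$, then $\mathbb P(\kappa\le C)\to1$, uniformly over inputs. The constant $C$ does not depend on $\eta$.*

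*(b) If $N\le k\exp\big((\sigma-\eta)\sqrt{8\log d}\big)$ and $L\ge\exp(\sigma\sqrt{8\log d})$, there are inputs with two distinct tokens for which $\kappa\to\infty$ in probability.*

Every context length $L=\lceil d^s\rceil$ with fixed $s>0$ meets both conditions on $L$. Because (1) holds for all $G$ at once, part (a) applies to the actual cross-entropy gradient, for any vocabulary, labels and output head.

## 3 Applications

### 3.1 Explaining What Variance Does Not Detect

The variance bound predicted by Kedia et al. holds on both sides of the critical depth.

**Proposition 2.** *Let $k\ge128\sigma^2$. Let $G\in\mathbb R^{L\times d}$ be independent of the network, with $\mathbb E\,G_iG_j^\top=\Gamma_{ij}I/d$ for some matrix $\Gamma$. For Post-LN, backpropagate its projection onto $\mathcal T_{2N}$. For every input and every $N\ge4$, there is an event $\Omega$ of probability at least $1-CLe^{-cd}$ such that*
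$$\mathbb E\big[\|g^n\|^2\mathbf 1_\Omega\big]\le C\,\mathbb E\|G\|^2\qquad\text{for all }n.$$

Measuring gradient variance with random probes therefore cannot reveal the explosion in Theorem 1(b).

### 3.2 Explaining the Impact of Head Dimension and QK Values

The two factors in $N_*$ have different origins.

- A perturbation aligned with $K^\top Qy_i$ changes a score far more than a random perturbation does. Its squared effect on the block output is of order $k$.
- Near the critical depth the model has $NH=d^{1+o(1)}$ heads. On an input made of tokens $e$ and $-e$, some head separates their scores by about $\zeta=\sigma\sqrt{8\log d}$. A fraction $e^{-\zeta}$ of the tokens can then draw a constant share of that head's attention. This multiplies the squared effect by $e^\zeta$.

The residual scaling $\beta^2=2/N$ must absorb the product $ke^\zeta$. Theorem 1(a) shows that there is no larger obstruction.

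### 3.3 Removing the Critical Depth

Both effects disappear when the scores are divided by $k$ in place of $\sqrt k$. This is the attention scaling that Yang et al. (2021) introduced for hyperparameter transfer.

**Theorem 3.** *There is $C=C(p,a,\psi)$ with the following property. If $\sigma\le k^{-1/2}$, $k\ge C\log(NdL)$ and $N\ge C$, then for every input*
$$\mathbb P(\kappa\le C)\ge1-C/d,$$
*for Pre-LN and Post-LN, and for encoders and decoders.*

## 4 Related Works

**Signal Propagation.** Noci et al. (2022), Kedia et al. (2024) and Cowsik et al. (2024) study moments of randomly initialized transformers. Alekseev (2026) gives a mean-field analysis with permutation-symmetric tokens and uniform attention. Yao, Wu and Gao (2026) characterize the residual scalings that keep forward second moments bounded, for a single-head model without normalization at fixed sequence length. These results concern averaged quantities.

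**Residual Scaling and Jacobian Spectra.** Pennington et al. (2017) and Tarnowski et al. (2019) use free probability to compute limiting Jacobian spectra of feedforward and residual networks. The closest predecessor of Theorem 1(a) is Zhang et al. (2022), who bound operator norms of layer products in ReLU ResNets with $N^{-1/2}$ scaling. Marion et al. (2022) study gradients at this scaling through forward-mode differentiation, which we also use. These models have no interacting tokens.

**Lipschitz Bounds for Attention.** For fixed weights and bounded tokens, Castin et al. (2024) bound the Lipschitz constant of one attention layer by a multiple of $\sqrt L$. They also give a length-independent bound that is exponential in the size of the scores. Our input for Theorem 1(b) follows their use of two unbalanced clusters. Emadi (2026) obtains length-independent layerwise bounds in a worst-token norm, with constants that depend on width. We know of no earlier two-sided bound on a transformer's end-to-end Jacobian with a constant independent of depth, width and context length.

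**Concentration.** Lemma 5 uses a self-normalized supermartingale in the style of de la Peña et al. (2004). Its replacement of a net by a Gaussian probe is related to the variational arguments of Catoni and Giulini (2017) and Zhivotovskiy (2024). Lemma 6 is the argument of Ahlswede and Winter (2002).

## 5 Conclusion

DSLM conserves every gradient up to a constant once its depth exceeds $k\exp((\sigma+o(1))\sqrt{8\log d})$, and this depth is necessary for worst-case inputs. With scores scaled by $1/k$, constant depth suffices. Whether these bounds persist during training remains open.

## A Propagation through Transformer Components

Let $\mathcal F_n$ be generated by the blocks before $n$. Let $\mathcal G_n$ also include all the randomness of block $n$ except $W_n$. Put
$$\Lambda=\log(NdL),\qquad \|M\|_+=\max\{\|M\|,\ \|M\|_F/\sqrt d\}.$$
Besides $\chi^2$ and binomial concentration, we use three standard facts.

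- An $m\times m'$ standard Gaussian matrix has norm above $\sqrt m+\sqrt{m'}+t$ with probability at most $e^{-t^2/2}$.
- A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$ (Ville).
- $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$ (Golden–Thompson).

### A.1 Softmax

**Lemma 4.** *Fix unit tokens and put $m(r)=(1-4r^2\sigma^2/k)^{-k/2}$ for $4r^2\sigma^2<k$. For $r\ge1$, whenever the right sides are defined,*
$$\mathbb E(n_iA_{ij})^r\le m(r),\qquad \mathbb E\|A\|_F^{2r}\le(1+\log L)^r\,m(r+1).$$

*Proof.* Write $s_{ij}=w_i\cdot y_j$ with $w_i=\sigma K^\top Qy_i/\sqrt k$. Given $Q$, we have $w_i\sim\mathcal N(0,\tau^2I)$, and $\tau^2$ has the law of $\sigma^2\chi_k^2/k$. Let $\bar y$ be the mean of the visible tokens. Jensen's inequality in the softmax denominator gives $n_iA_{ij}\le e^{w_i\cdot(y_j-\bar y)}$. Since $|y_j-\bar y|\le2$, the $r$-th moment is at most $\mathbb Ee^{2r^2\tau^2}=m(r)$.

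Next let $Y_i=\sum_jA_{ij}(n_iA_{ij})$. Jensen's inequality with weights $A_{ij}$ gives $Y_i^r\le n_i^{-1}\sum_j(n_iA_{ij})^{r+1}$, so $\mathbb EY_i^r\le m(r+1)$. Finally $\|A\|_F^2=\sum_iY_i/n_i$ and $\sum_i1/n_i\le1+\log L$. Minkowski's inequality finishes the proof. ∎

### A.2 Linear Layers and Dropout

The next lemma is the dimension-free step. Its coefficients may depend on all earlier weights.

**Lemma 5.** *Let $B_n$ be $\mathcal G_n$-measurable matrices whose rows are the feature coordinates of a fixed set of tokens, with any fixed number of columns. Put*
$$M_n=\sum_{m<n}\beta T_mB_m,\qquad U=\sum_m\beta^2B_m^\top B_m .$$
*For every $s>0$,*
$$\mathbb P\Big(\max_n\|M_n\|_+>Cs,\ \ \|U\|\le s^2,\ \ \operatorname{tr}U\le s^2d\Big)\le Ce^{-d}.$$

*Proof. Step 1: vectors.* Let $X_n=\sum_{m<n}Z_m$, where each $Z_m$ is conditionally centered Gaussian with covariance $\Sigma_m$. Suppose $\operatorname{tr}\Sigma_m\le\nu_m$ and $\|\Sigma_m\|\le\nu_m/d$ for predictable $\nu_m$. We claim that for deterministic $\nu>0$,
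$$\mathbb P\Big(\max_n|X_n|^2\ge14\nu,\ \sum_m\nu_m\le\nu\Big)\le e^{-3d}. \tag{2}$$
For $Z\sim\mathcal N(0,\Sigma)$ and $t>0$ with $2t\|\Sigma\|<1$, Gaussian integration gives
$$\mathbb Ee^{t|x+Z|^2}=\frac{\exp\big(t\,x^\top(I-2t\Sigma)^{-1}x\big)}{\det(I-2t\Sigma)^{1/2}}\le\exp\Big(\frac{|x|^2+\operatorname{tr}\Sigma}{t^{-1}-2\|\Sigma\|}\Big).$$
Set $t_n=\frac d2(\nu+\sum_{m<n}\nu_m)^{-1}$. Then $t_{n+1}^{-1}-2\|\Sigma_n\|\ge t_n^{-1}$, so
$$\exp\Big(t_n|X_n|^2-\sum_{m<n}t_m\nu_m\Big)$$
is a supermartingale. If $\sum\nu_m\le\nu$, then $t_n\ge d/(4\nu)$ and $\sum t_m\nu_m\le d/2$. On the event in (2) the supermartingale therefore reaches $e^{3d}$, and Ville's inequality proves the claim.

*Step 2: the Frobenius norm.* Given $\mathcal G_n$, for fixed $u$ and $g$,
$$\mathbb E\|T_nu\|^2\le C\|u\|^2,\qquad \operatorname{Var}(g\cdot T_nu)=\frac{a_n^2}d\Big\|\sum_i(\xi_i^n\odot g_i)u_i^\top\Big\|_F^2\le\frac Cd\|g\|^2\|u\|^2. \tag{3}$$
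The same holds for matrices $u,g$ with Frobenius norms, by including the columns in the sum. Thus Step 1 applies to $M_n$, viewed as a vector, with $\nu_m=C\beta^2\|B_m\|_F^2$. On $\{\operatorname{tr}U\le s^2d\}$ it gives $\max_n\|M_n\|_F\le Cs\sqrt d$, except with probability $e^{-3d}$.

*Step 3: the operator norm.* Let $\omega$ be a standard Gaussian vector independent of the network. By (2) and (3), applied conditionally on $\omega$, there is $C_1$ such that
$$\mathbb P\Big(\max_n\|M_n\omega\|^2\ge C_1^2s^2d,\ \ \omega^\top U\omega\le12s^2d\Big)\le e^{-3d}. \tag{4}$$
Now fix a network with $\|U\|\le s^2$, $\operatorname{tr}U\le s^2d$ and $\|M_n\|>C_1s$ for some $n$. Let $e$ be a top right singular vector of this $M_n$, and write $\omega=\omega_1e+\omega_\perp$.

With probability at least $(2\pi)^{-1/2}e^{-2d}$ we have $\sqrt d\le\omega_1\le2\sqrt d$. Independently, by Markov's inequality, $\omega_\perp^\top U\omega_\perp\le2s^2d$ with probability at least $1/2$. When both occur,
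$$\|M_n\omega\|\ge\|M_n\|\,\omega_1\ge C_1s\sqrt d,\qquad \omega^\top U\omega\le2s^2\omega_1^2+2\omega_\perp^\top U\omega_\perp\le12s^2d .$$
By Fubini's theorem and (4), such networks have probability at most $2\sqrt{2\pi}\,e^{-d}$. ∎

**Lemma 6.** *Let $X_n$ be $\mathcal F_{n+1}$-measurable $q\times q$ matrices with $0\preceq X_n\preceq\varepsilon I$. Suppose $\mathbb E[X_n\mid\mathcal F_n]\preceq\mu_nI$ for deterministic $\mu_n$ with $\sum\mu_n\le\mu$. Then $\mathbb P(\|\sum X_n\|\ge3\mu)\le qe^{-\mu/\varepsilon}$.*

*Proof.* We have $e^{X_n/\varepsilon}\preceq I+2X_n/\varepsilon$. Repeated use of Golden–Thompson gives $\mathbb E\operatorname{tr}e^{\sum X_n/\varepsilon}\le qe^{2\mu/\varepsilon}$. Apply Markov's inequality. ∎

## B Propagation through Transformer Blocks

### B.1 A Common Form for Pre-LN and Post-LN

Consider
$$z_i^{n+1}=\lambda z_i^n+\beta h_i^nf_i^n(y^n),\qquad y^n=\mathrm{LN}(z^n). \tag{5}$$
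With $h_i^n=1$ this is Pre-LN, and $x^n=z^n$. With $h_i^n=|\Pi z_i^n|$ we get $\Pi z_i^{n+1}=h_i^n\,\Pi(\lambda y_i^n+\beta f_i^n)$, so $x^n=y^n$ is Post-LN.

The Jacobian of (5) is $\lambda(I+\beta T_n\Phi_n)$, where $\lambda\Phi_n$ is the derivative of $z\mapsto(h_i\phi_i)_i$. The matrix $\Phi_n$ is $\mathcal G_n$-measurable, and $\lambda^{-1}\le\sqrt2$. We estimate $\Phi_n$ under the condition
$$|\Pi z_i^n|\ge\rho\quad\text{and}\quad h_i^n\le1/\rho\qquad\text{for all }i, \tag{$\mathrm F_n$}$$
where $\rho>0$ is the constant from Lemma 9. Under this condition, the derivative $S_n$ of LayerNorm and multiplication by $h^n$ both act tokenwise, with norms at most $1/\rho$.

A perturbation $v$ of $y$ changes the features of one head by $V\dot o_i/\sqrt d$, where
$$\dot o_i=\sum_jA_{ij}\big[b_{ij}v_j+\dot s_{ij}(b_{ij}y_j-o_i)\big],\qquad \dot s_{ij}=\frac\sigma{\sqrt k}\,Qv_i\cdot Ky_j+w_i\cdot v_j . \tag{6}$$
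Split $\Phi=\Phi^{\rm loc}+\Phi^{\rm mix}$. The local part acts tokenwise. It consists of the terms containing $Qv_i$, the derivative of $h_i$, and the whole derivative of an FFN block. The mixing part consists of the terms containing $v_j$.

We partition the tokens into groups $I_0,\dots,I_{\ell-1}$. An encoder has one group. For a decoder, $I_l=\{i\le L:2^l\le i<2^{l+1}\}$, so $\ell\le C\Lambda$. We write $M_{l'l}$ for the submatrix with rows in $I_{l'}$ and columns in $I_l$. All our Jacobians vanish for $l'<l$. For either mask and $l\le l'$,
$$|I_l|\sum_{i\in I_{l'}}n_i^{-2}\le2^{l-l'}. \tag{7}$$

### B.2 Second Moments

**Lemma 7.** *Let $k\ge128\sigma^2$. Condition on $\mathcal F_n$ and assume $(\mathrm F_n)$. For fixed $v$,*
$$\mathbb E\|\Phi^{\rm loc}v\|^2\le C\|v\|^2,\qquad \mathbb E\|\Phi^{\rm mix}_{l'l}v\|^2\le C2^{l-l'}\|v\|^2 .$$
*For a fixed tokenwise map $D=\operatorname{diag}(D_j)$,*
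$$\mathbb E\|(\Phi^{\rm mix}D)_{l'l}\|_F^2\le C2^{l-l'}\,|I_l|^{-1}\sum_{j\in I_l}\|D_j\|_F^2 .$$

*Proof.* The bounded tokenwise factors $S_n$ and $h^n$ only change constants. The derivative of $h_i$ contributes at most $|\phi_i||v_i|$, and $\mathbb E|\phi_i|^2\le C$. An FFN contributes at most $C|W_1v_i|/\sqrt d$.

For attention, averaging over $V$ turns the squared feature perturbation into the mean of $|\dot o_i|^2$ over the heads. By Lemma 4, $A_{ij}$ has $L^4$ norm at most $C/n_i$. The two terms of $\dot s_{ij}$ have $L^4$ norms at most $C|v_i|$ and $C|v_j|$. Also $|b_{ij}y_j-o_i|\le C$. By the Hölder and Minkowski inequalities, the local part of $\dot o_i$ has $L^2$ norm at most $C|v_i|$, and the mixing part has $L^2$ norm at most $Cn_i^{-1}\sum_j|v_j|$. Hence (7) gives
$$\mathbb E\|\Phi^{\rm mix}_{l'l}v\|^2\le C2^{l-l'}|I_l|^{-1}\Big(\sum_{j\in I_l}|v_j|\Big)^2 .$$
Cauchy–Schwarz gives the second claim. Summing over the columns of $D$, each supported on one token, gives the third. ∎

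### B.3 Operator Norms

**Lemma 8.** *Let $\Theta=1+\Lambda/k$. With probability at least $1-C/d$, every block satisfying $(\mathrm F_n)$ has $|s_{ij}|\le C\sigma\sqrt k\,\Theta$ and*
$$\|\Phi^{\rm loc}\|^2\le C\Theta^3(1+\sigma^2k),\qquad \|\Phi^{\rm mix}\|_+^2\le C\Theta^3(1+\sigma^2k)\max_{\rm heads}\|A\|_F^2 .$$
*The last bound also holds with $\Phi^{\rm mix}_{l'l}$ and $A_{l'l}$. Here $C$ does not depend on $\sigma$.*

*Proof.* The tokens entering a block are independent of its weights. By a union bound, with the stated probability, the following hold in all blocks:

- All $|Qy_j|,|Ky_j|,|Vy_j|$ are at most $C\sqrt{k\Theta}$.
- The matrix $W_1$, and the $d\times d$ matrices formed by stacking each of $Q,K,V$ over the heads, have norms at most $C\sqrt{d\Theta}$.

This gives the bound on the scores. It also bounds $|\phi_i|^2$ and the squared norm of the FFN derivative by $C\Theta$.

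By (6), the local and mixing parts of $V\dot o_i$ have norms at most
$$C\sigma\sqrt k\,\Theta|Qv_i|\qquad\text{and}\qquad C\sum_jA_{ij}\big(|Vv_j|+\sigma\sqrt k\,\Theta|Kv_j|\big).$$
Square these, apply Cauchy–Schwarz in $j$, sum over tokens and heads, and divide by $d$. The bounds on the stacked matrices give the operator norm estimates.

For the Frobenius norm, sum the square of the second expression over the coordinate vectors $v$. The stacked matrices have squared Frobenius norm at most $Cd^2\Theta$, which gives the claim. The same calculation applies with $i$ and $j$ restricted to groups. ∎

## C Propagation through the Entire Transformer Model

### C.1 Forward Pass

**Lemma 9.** *There is $\rho>0$ such that the event $\Omega=\bigcap_{n\le2N}(\mathrm F_n)$ has probability at least $1-CLe^{-cd}$. The constants do not depend on $\sigma$.*

*Proof.* Fix a token and drop its index. Given $\mathcal F_n$, $|\phi^n|^2$ is stochastically dominated by $C\chi^2_{4d}/d$. Given $\mathcal G_n$, $|f^n|^2$ is dominated by $C|\phi^n|^2\chi_d^2/d$. Therefore
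$$\mathbb E\big(|\phi^n|^2+|f^n|^2-C\big)_+\le Ce^{-cd}.$$
Since $2N\beta^2=4$, Markov's inequality gives
$$\sum_n\beta^2\big(|\phi^n|^2+|f^n|^2\big)\le C \tag{8}$$
except with probability $Ce^{-cd}$.

Let $e_n$ be $\mathcal F_n$-measurable with $|e_n|\le16$. Given $\mathcal G_n$, $e_n\cdot f^n$ is centered Gaussian with variance at most $C|\phi^n|^2/d$. Ville's inequality for the exponential martingale shows that, on (8) and except with probability $2e^{-cd}$,
$$\max_n\Big|\sum_{m<n}\beta\,e_m\cdot f^m\Big|\le\tfrac14 . \tag{9}$$
Note that $\lambda^{2N}\ge1/16$.

For Pre-LN take $e_m=\lambda^{-m-1}y^0$. Then $|\Pi z^n|\ge y^0\cdot z^n\ge\lambda^n/4$.

For Post-LN take $e_m=y^m/\lambda$ and put $t_m=\beta e_m\cdot f^m$. By (9), $|t_m|\le1/2$. The ratio $|\Pi z^{m+1}|/(\lambda|\Pi z^m|)$ equals $|y^m+(\beta/\lambda)\Pi f^m|$. Its logarithm lies between $\log(1+t_m)\ge t_m-t_m^2$ and $t_m+\beta^2|f^m|^2$. Since $t_m^2\le2\beta^2|f^m|^2$, (8) and (9) bound $|\log|\Pi z^n||$ by a constant.

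A union bound over tokens completes the proof. ∎

### C.2 Backward Pass above the Critical Depth

We prove Theorem 1(a).

**Step 1: every block is small.** Let $\mathcal E_n$ be the $\mathcal G_n$-measurable event
$$\beta^2\big(\|\Phi_n^{\rm loc}\|^2+\|\Phi_n^{\rm mix}\|_+^2\big)\le\Lambda^{-4}.$$
Take $r=\sigma^{-1}\sqrt{(\log d)/2}$ and $X=(N/k)\Lambda^{-9}$. Since $k/\log d\to\infty$, we have $m(r+1)=d^{1+o(1)}$. The hypotheses also give $\log\Lambda=o(\log(N/k))$.

There are $NH=d\cdot N/k$ heads. By Lemma 4, the probability that one of them has $\|A\|_F^2>(1+\log L)X$ is at most
$$d^{2+o(1)}(N/k)X^{-r}=d^{2+o(1)}(N/k)^{-(1-o(1))r}.$$
This tends to zero, because $r\log(N/k)\ge2(1+\eta/\sigma)\log d$. If no head is that large, Lemma 8 bounds the left side of $\mathcal E_n$ by $C\Lambda^{-5}$. Together with Lemma 9, this gives $\mathbb P(\Omega\cap\bigcap_n\mathcal E_n)\to1$.

**Step 2: splitting the Jacobian.** Let $t>0$ be a small constant, chosen in Step 3. Divide the blocks into at most $4/t+1$ consecutive windows, each of at most $tN$ blocks.

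In a window starting at $n_0$, write $\lambda^{n_0-n}\,\partial z^n/\partial z^{n_0}=D_n+R_n$, where $D_{n_0}=I$, $R_{n_0}=0$ and
$$D_{n+1}=D_n+\beta T_n\Phi_n^{\rm loc}D_n,\qquad R_{n+1}=R_n+\beta T_n\big(\Phi_nR_n+\Phi_n^{\rm mix}D_n\big). \tag{10}$$
The map $D_n$ acts tokenwise, with $d\times d$ blocks $D_{n,i}$.

Put $\theta_j=(2^{-j/4}+1/\ell)/40$, so that $\sum_{j<\ell}\theta_j\le1/4$. We show that, with probability tending to one, throughout the window
$$\|D_{n,i}-I\|\le\tfrac14\ \text{ for all }i,\qquad \|(R_n)_{l'l}\|_+\le\theta_{l'-l}\ \text{ for all }l\le l'. \tag{11}$$

**Step 3: the stopped martingales.** Let $\iota_n$ be the indicator that (11), $(\mathrm F_m)$ and $\mathcal E_m$ hold at every time $m$ from $n_0$ to $n$. Fix $l\le l'$, write $\theta=\theta_{l'-l}$, and set
$$B_n=\iota_n\big(\Phi_nR_n+\Phi_n^{\rm mix}D_n\big)_{l'l}.$$
Since $\theta_{l'-l-j}\le2^{j/4}\theta$,
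$$2^{-(l'-l)/2}+\sum_{j=0}^{l'-l}2^{-j/2}\,\theta_{l'-l-j}\le C\theta . \tag{12}$$
Expand $\Phi_nR_n$ over groups. Lemma 7, Minkowski's inequality and (12) give
$$\mathbb E[B_n^\top B_n\mid\mathcal F_n]\preceq C\theta^2I,\qquad \mathbb E[\|B_n\|_F^2\mid\mathcal F_n]\le C\theta^2d .$$
Here we dropped the indicator of $\mathcal E_n$, which can only increase the left sides. The other conditions in $\iota_n$ are $\mathcal F_n$-measurable.

By $\mathcal E_n$ and (11), we also have $\beta^2\|B_n\|_+^2\le C\Lambda^{-4}$. Apply Lemma 6 to the matrices $\beta^2B_n^\top B_n$ and to the scalars $\beta^2\|B_n\|_F^2/d$, with $\mu=Ct\theta^2$. Since $\theta\ge c/\Lambda$, the matrix $U=\sum\beta^2B_n^\top B_n$ satisfies
$$\|U\|\le Ct\theta^2,\qquad \operatorname{tr}U\le Ct\theta^2d \tag{13}$$
except with probability $2Ld\,e^{-ct\Lambda^2}$. Lemma 5 then gives
$$\max_n\Big\|\sum_{n_0\le m<n}\beta T_mB_m\Big\|_+\le C\sqrt t\,\theta$$
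except with additional probability $Ce^{-d}$.

The same argument applies to $B_n=\iota_n\Phi^{\rm loc}_{n,i}D_{n,i}$ with $\theta=1$. This matrix has $d$ columns, so its Frobenius bounds follow from its operator bounds.

There are at most $L+\ell^2\le CL$ martingales per window, so the total failure probability tends to zero. The constants $C$ do not depend on $t$, and we choose $t$ with $C\sqrt t\le1/4$.

On $\Omega\cap\bigcap\mathcal E_n$, the stopped martingales equal $D_{n,i}-I$ and $(R_n)_{l'l}$ up to and including the first violation of (11). The bounds just proved exclude such a violation.

**Step 4: joining the windows.** Summing (11) over the block diagonals gives $\|R_n\|\le1/4$, so $\|D_n+R_n-I\|\le1/2$. Each $\partial z^{2N}/\partial z^n$ is a product of boundedly many such matrices and at most one inverse, times a scalar in $[1/16,1]$. Its singular values therefore lie in $[1/C,C]$. This proves the Pre-LN case.

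For Post-LN, the chain rule gives
$$J_nS_n=S_{2N}\,\frac{\partial z^{2N}}{\partial z^n}. \tag{14}$$
Thus the invertible map $\partial z^{2N}/\partial z^n$ sends $\ker S_n$ into $\ker S_{2N}$. These kernels have equal dimension, so it sends one onto the other. The induced map on the quotients, and its inverse, have norm at most $C$.

On $\Omega$, $S_n$ is the orthogonal projection onto $\mathcal T_n$ followed by tokenwise factors in $[\rho,1/\rho]$. Hence $\|J_n\|$ and $\|J_n^{-1}\|$ are at most $C\rho^{-2}$. ∎

**Discussion.** The dimension $Ld$ appears only in failure probabilities. It affects how small each block must be, but it does not enter the constant in (1).

### C.3 Backward Pass below the Critical Depth

We prove Theorem 1(b), allowing constants to depend on $\eta$. If $\kappa<\infty$, the Jacobian of block $n$ is $J_{n+1}^{-1}J_n$ and has norm at most $\kappa^2$. It suffices to find one block whose Jacobian norm tends to infinity.

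**Step 1: the input.** Set
$$\zeta_*=(\sigma-\eta/2)\sqrt{8\log d},\qquad L_0=\lceil Le^{-\zeta_*}\rceil .$$
Then $L_0\asymp Le^{-\zeta_*}=o(L)$. Choose a unit vector $e$ in the range of $\Pi$. Let the first $L_0$ tokens equal $e$ and the rest equal $-e$.

Here $\Lambda=e^{o(\sqrt{\log d})}$. By the tail bounds in Lemma 9 and a union bound, with probability tending to one, $\Omega$ holds and
$$|\phi_i^n|\le C,\qquad|f_i^n|\le C,\qquad|y_i^n\cdot f_i^n|\le\tfrac14\qquad\text{for all }i,n. \tag{15}$$

Call the first $\lceil N\Lambda^{-8}\rceil$ attention blocks *early*. Each is preceded by at most $2N\Lambda^{-8}$ blocks. Apply Lemma 5 to the single columns $B_m=\lambda^{-m-1}h_i^m\phi_i^m$, whose martingale is $\lambda^{-n}z_i^n-z_i^0$. With probability tending to one, at every early block,
$$|\lambda^{-n}z_i^n-z_i^0|+|y_i^n-y_i^0|\le\delta:=C\Lambda^{-4}\qquad\text{for all }i. \tag{16}$$

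**Step 2: one head.** Condition on $\mathcal F_n$ at an early block satisfying (16), and fix a head. Put
$$w=-\sigma K^\top Qe/\sqrt k,\qquad\zeta=2w\cdot e .$$
On the unperturbed input, $\zeta$ is the score gap between the keys $e$ and $-e$ for the query $-e$. Let $\hat v$ be the unit vector along the projection of $w$ onto $\operatorname{range}\Pi\cap e^\perp$. Except with probability $O(d^{-2})$, all of the following hold.

1. $|Qe|,|Ve|\asymp\sqrt k$; $\ \|K\|,\|V\|\le C\sqrt d$; and $w\cdot\hat v\ge c\sqrt d$.
2. $|Q(y_j-y_j^0)|$ and $|V(y_j-y_j^0)|$ are at most $C\delta\sqrt{k\Lambda}=o(\sqrt k)$ for all $j$.
3. Every score is within $1$ of its value on $y^0$.
4. In each row $i>L/2$, dropout retains at least $cL$ visible keys $j>L_0$.

Item 1 fails with probability at most $Ce^{-ck}$, and item 2 follows from a union bound. For item 3, the change in a score is a sum of two terms $\sigma Qu\cdot Ku'/\sqrt k$ with $|u||u'|\le\delta$. Each is at most $C\delta\Lambda$ except with probability $Ce^{-10\Lambda}$. Item 4 fails with probability at most $Le^{-cL}$, and $L/\log d\to\infty$.

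Assume items 1–4 and $\zeta\le\zeta_*+1$. Take the tangent perturbation $v_j=\hat v-(\hat v\cdot y_j)y_j$ for $j\le L_0$, and $v_j=0$ otherwise. For a row $i>L/2$, write
$$\alpha=\sum_{j\le L_0}A_{ij},\qquad\alpha_1=\sum_{j\le L_0}b_{ij}A_{ij},\qquad\alpha_2=\sum_{j>L_0}b_{ij}A_{ij}.$$
Items 3 and 4 give $\alpha\ge ce^{\zeta-\zeta_*}$ and $\alpha_2\ge c$. Items 1 and 2 give, uniformly over these rows and over $j\le L_0$,
$$\dot s_{ij}=(1+o(1))\,w\cdot\hat v,\qquad Vy_j=Ve+o(\sqrt k),\qquad Vo_i=(\alpha_1-\alpha_2)Ve+o(\sqrt k).$$
Substituting in (6),
$$V\dot o_i=(w\cdot\hat v)\Big[\big((1-\alpha)\alpha_1+\alpha\alpha_2\big)Ve+o(\alpha\sqrt k)\Big]+O(\alpha\sqrt d).$$
The coefficient of $Ve$ is at least $c\alpha$, and $k\to\infty$. So $|V\dot o_i|^2/d\ge ck\alpha^2$. Sum over the rows $i>L/2$ and use $\|v\|^2\le L_0$. The perturbation $\dot\phi$ of the block's features then satisfies
$$\|\dot\phi\|^2\ge c\,k\,e^{2\zeta-\zeta_*}\|v\|^2. \tag{17}$$

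**Step 3: a suitable head exists.** Suppose first that $N\le ke^{-3\zeta_*}$. The first head of the first block satisfies items 1–4 and $|\zeta|\le\zeta_*/2$ with probability tending to one. Then (17) gives $\beta^2\|\dot\phi\|^2\ge ce^{\zeta_*}\|v\|^2$.

Otherwise there are at least $de^{-3\zeta_*}\Lambda^{-8}=d^{1-o(1)}$ early heads. Given $Q$, the gap $\zeta$ is $\mathcal N(0,4\tau^2)$, and $\tau\in[\sigma,2\sigma]$ with probability bounded below. Hence
$$\mathbb P(\zeta_*\le\zeta\le\zeta_*+1)\ge c\,e^{-(\zeta_*+1)^2/(8\sigma^2)}=d^{-(1-\eta/(2\sigma))^2-o(1)}\ge d^{-1+c}.$$
This dominates the $O(d^{-2})$ failure probability of items 1–4.

Reveal the early heads one at a time. As long as (16) holds, each has conditional probability at least $d^{-1+c}/2$ of satisfying items 1–4 with $\zeta\in[\zeta_*,\zeta_*+1]$. So one of them does, with probability tending to one. For that head, (17) gives
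$$\beta^2\|\dot\phi\|^2\ge c\exp\big(\tfrac\eta2\sqrt{8\log d}\big)\|v\|^2 .$$
In both cases $\beta\|\dot\phi\|/\|v\|\to\infty$.

**Step 4: output projection and normalization.** Take the first block containing such a head. Its selection, and the choice of $v$, do not involve its matrix $W_n$ or its output masks.

Given $\dot\phi$, the squared norm of $\dot f=T_n\dot\phi$ is a sum of $d$ i.i.d. terms, one for each row of $W_n$. Each term has second moment at most $C$ times its squared mean. By Chebyshev's inequality, $\|\dot f\|\ge c\|\dot\phi\|$ with probability $1-O(1/d)$.

For Pre-LN, the perturbation $u_j=|\Pi z_j^n|v_j$ has $\|u\|\le C\|v\|$ by (16). The block maps it to $\lambda u+\beta\dot f$, so its Jacobian norm tends to infinity.

For Post-LN, the block maps $v$ to the LayerNorm derivative applied to $\lambda v+\beta\dot f$. By (15), the normalizing denominators lie in $[c,C]$, and $y_i^n\cdot y_i^{n+1}\ge c$. Projection from $\mathcal T_n$ to $\mathcal T_{n+1}$ therefore shrinks norms by at most a constant factor. The complement of $\mathcal T_n$ has at most two directions per token, all independent of $W_n$. So the component of $\dot f$ in that complement has mean square at most $C\|\dot\phi\|^2/d$, and is negligible. Again the Jacobian norm tends to infinity in probability. ∎

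### C.4 Backward Pass with Smaller QK Initialization

We prove Theorem 3. Now $\Theta\le2$ and $\sigma^2k\le1$. On the event of Lemma 8 all scores are bounded, so $A_{ij}\le C/n_i$. By (7) and Lemma 8, every block satisfying $(\mathrm F_n)$ has
$$\|\Phi_n^{\rm loc}\|\le C,\qquad\|(\Phi_n^{\rm mix})_{l'l}\|_+\le C2^{-(l'-l)/2}.$$

Use these inequalities as the definition of $\mathcal E_n$, and repeat Steps 2–4 of Appendix C.2. This requires only $N\ge1/t$. By (12), $\|B_n\|_+\le C\theta$ holds pathwise. Thus (13) holds surely, and Lemma 6 is not needed.

The total failure probability is at most $C/d+CLe^{-cd}$. This is $O(1/d)$ when $d\ge k\ge C\Lambda$ with $C$ large. ∎

### C.5 Gradient Variance at Every Depth

We prove Proposition 2, with $\Omega$ from Lemma 9. Use (10) on one window running from $n$ to $2N$, and stop only when $(\mathrm F_m)$ fails. The martingale increments are orthogonal, so (3) and Lemma 7 give $\mathbb E\|D_{m,i}\|_F^2\le Cd$. Let
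$$u_m=\max_{l\le l'}\ 2^{(l'-l)/2}\,\mathbb E\|(R_m)_{l'l}\|_F^2/d .$$
The same estimates, with Minkowski's inequality as in (12), give $u_{m+1}\le u_m+C\beta^2(u_m+1)$. Hence $u_{2N}\le C$.

By (14), Post-LN only adds bounded tokenwise factors on $\Omega$. We absorb them into $D=D_{2N}$ and $R=R_{2N}$, and set both to zero off $\Omega$.

By linearity we may take $\Gamma=\gamma\gamma^\top$. Cauchy–Schwarz gives
$$\mathbb E\|D^\top G\|^2\le C|\gamma|^2,\qquad \mathbb E\|R_{l'l}^\top G_{I_{l'}}\|^2\le|\gamma_{I_{l'}}|^2\,\mathbb E\|R_{l'l}\|_F^2/d\le C2^{-(l'-l)/2}|\gamma_{I_{l'}}|^2 .$$
Minkowski's inequality over $l'$, followed by Young's convolution inequality, gives $\mathbb E\|R^\top G\|^2\le C|\gamma|^2$. Since $|\gamma|^2=\mathbb E\|G\|^2$, the proposition follows. ∎

## D Discussion of Assumptions

- All results concern initialization. The input is arbitrary but fixed before the weights are drawn. The gradient in Theorems 1 and 3 may be chosen afterwards.
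- As in DSLM's $\mathcal O(1)$ guarantee, conservation is up to a constant. We have not optimized that constant.
- Theorem 1 is asymptotic, and part (b) concerns worst-case inputs. Particular inputs may need less depth. The $o(1)$ term in $N_*$ and the regime $k=O(\log d)$ are not determined here.
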